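\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\m}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\tuple}[1]{\ensuremath{\langle #1\rangle}}
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\eoe}{\hfill\ensuremath{\triangleleft}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Hypothetical answers and a memory dichotomy\\ for Datalog queries over punctuated data streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hypothetical answers tell the user of a continuous query which future facts would produce an answer.
They also summarize the past, and we ask how they compare with every other possible summary.
We consider streams that can retire objects, and queries about the objects that are still live and the current time.
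Memory is the state kept between time points, as a function of the number $n$ of live objects.

We prove a dichotomy for all Temporal Datalog queries without negation, constants or time arithmetic, with arbitrary recursion and arities.
Either hypothetical answers with boundedly many hypotheses determine all future output, or every algorithm needs superpolynomial memory, and at least $2^{n^\varepsilon}$ bits for infinitely many $n$.
In the first case the optimal memory is bounded, or lies between $\Omega(n^d)$ and $O(n^d\log n)$ for an integer $d$, and this upper bound is met in polynomial time by storing hypothetical answers.
Which case holds is undecidable.
The polynomial/exponential gap extends, with a sliding window, to programs whose recursion does not shift time.
\end{abstract}

\section{Introduction}

A continuous query runs for as long as its data stream does, so a system that answers it has to forget most of what it reads.
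Rule-based stream reasoning usually achieves this by restricting the rules, for instance by forbidding them to propagate information towards the past~\cite{window,walega,zaniolo}.
Such restrictions make one particular algorithm work.
They do not say whether a query that violates them is inherently expensive, or only needs a better algorithm.

Cruz-Filipe, Gaspar and Nunes~\cite{cgn} introduced \emph{hypothetical answers}: substitutions that become answers if a given set of facts, the hypotheses, arrives in the future.
Their purpose was to inform the user early.
But their two-stage algorithm also uses hypothetical answers as its state: an offline stage computes finitely many patterns, and an online stage updates their instances in place of the past data.
The offline stage diverges on many recursive queries, and the online stage requires rules with a single time variable.

This suggests a question about the idea itself.
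\emph{If a query can be answered in reasonable memory by any method, can it be answered by keeping small hypothetical answers?}
There are reasons for doubt.
Recursive queries have minimal hypothetical answers of unbounded size, and Gaussian elimination shows that a short summary can capture constraints that no small test detects.
We show that the answer is nevertheless positive for Datalog.

To make the question precise, we let the stream declare that an object will not be mentioned again, as when a patient is discharged or a session ends.
Such declarations are a standard kind of \emph{punctuation}~\cite{tucker}.
Memory should then depend only on the number of objects that are still live, however many have come and gone.

\paragraph{Contribution}
Fix a Temporal Datalog query without negation, constants or time arithmetic.
Recursion, arities and the number of time variables in a rule are unrestricted, so all constant-free Datalog queries are included.
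Let $M(n)$ be the number of bits that must be kept between time points when $n$ objects are live, in order to report the answers about live objects and the current time.
We prove that exactly one of the following holds (Theorem~\ref{thm:main}).
\begin{itemize}
\item Hypothetical answers with boundedly many hypotheses determine all future output.
  Then $M$ is bounded, or it lies between $\Omega(n^d)$ and $O(n^d\log n)$ for an integer $d\geq1$.
  A polynomial-time two-stage algorithm that stores only such hypothetical answers meets this upper bound.
\item $M$ grows faster than every polynomial, and $M(n)\geq2^{n^\varepsilon}$ for infinitely many $n$.
  Here $\varepsilon>0$ depends only on the number of variables per rule, and $M(n)$ may be infinite.
\end{itemize}
Thus, whenever polynomial memory is possible, no data structure beats hypothetical answers by more than a logarithmic factor.
No query in this class has memory $\Theta(n^{3/2})$ or $n^{\Theta(\log n)}$.

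The classification depends on what the query means and not on how it is written, and it is not effective: we show that the two cases cannot be told apart algorithmically.
The polynomial/exponential gap extends to programs with time arithmetic whose recursion does not shift time, if a sliding window is added (Theorem~\ref{thm:offsets}).
Without that restriction, small hypothetical answers and a window may fail even though polynomial memory suffices.

\paragraph{Structure}
Section~\ref{sec:back} fixes the language and the stream model, and Section~\ref{sec:states} expresses memory in terms of hypothetical answers.
Section~\ref{sec:cubes} contains the lower bounds and the main structural result.
Section~\ref{sec:alg} gives the algorithm and proves the dichotomy.
Section~\ref{sec:time} adds time arithmetic.
Section~\ref{sec:rw} discusses earlier work, in particular the theory of algebras with few subpowers, from which we borrow several ideas.

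\section{Background}
\label{sec:back}

\subsection{Continuous queries in Temporal Datalog}

We use negation-free Temporal Datalog~\cite{ci,ronca}, which has an \emph{object} sort and a \emph{time} sort.
A predicate is \emph{rigid} if all its arguments are objects, and \emph{temporal} if it also has one time argument, written last.
A time term is a variable $T$ or an expression $T+i$ with an integer \emph{offset} $i$.
Predicates are extensional (EDB) or intensional (IDB), and EDB predicates are temporal.

A \emph{program} $\Pi$ is a finite set of rules $\wedge_i\alpha_i\to\alpha$, where $\alpha$ is an IDB atom and every variable of $\alpha$ occurs in the body.
Rules contain no constants; attribute values such as ``high'' can be made part of predicate names.
A \emph{query} is a pair $Q=\tuple{P,\Pi}$, where $P$ is an IDB atom whose arguments are distinct variables.

Until Section~\ref{sec:time}, \emph{all programs are offset-free}: every time term is a variable.
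A constant-free Datalog program takes this form if each EDB atom is given a time variable of its own.

Objects and time points are both called \emph{elements}, and a \emph{dataset} is a finite set of EDB facts.
A \emph{homomorphism} from $A$ to $B$ is a sort-preserving map $h$ on elements with $h(A)\subseteq B$.
It sends derivations to derivations, so $\Pi\cup A\models\alpha$ implies $\Pi\cup B\models h(\alpha)$.

\subsection{Punctuated streams}

At each time point $\tau\in\mathbb N$, a stream does three things.
It announces finitely many new objects, which become \emph{live}.
It delivers a \emph{slice} $D|_\tau$, a finite set of EDB facts over live objects with timestamp $\tau$.
Finally, it \emph{retires} some live objects for good.
We write $D_\tau$ for the union of the slices up to $\tau$.

After reading $D|_\tau$, a \emph{reasoner} must output all substitutions $\theta$ with $\Pi\cup D_\tau\models P\theta$ whose objects are live and whose timestamp, if $P$ has one, is $\tau$.
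Retired objects and past time points still take part in derivations.

A reasoner is a deterministic machine.
Its input and output omit the current timestamp, and refer to objects by their position in the list of live objects.
It \emph{uses memory $s(n)$} if it has at most $2^{s(n)}$ possible states between time points when $n$ objects are live.
Working space within a step is not counted.
Our lower bounds allow arbitrary transition functions, while our algorithm takes polynomial time per step.

\begin{example}
\label{ex:run}
As in~\cite{cgn}, a wind turbine is defective if it overheats at some time and fails to report at some time.
An operator publishes failover plans, which are chains of backups ending at a last resort.
The program $\Pi_1$ finds turbines that have an entirely defective chain.
\begin{align*}
\m{High}(X,T)\wedge\m{Mute}(X,U)&\to\m{Def}(X)\\
\m{Last}(X,T)\wedge\m{Def}(X)&\to\m{Out}(X)\\
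\m{Backup}(X,Y,T)\wedge\m{Out}(Y)\wedge\m{Def}(X)&\to\m{Out}(X)
\end{align*}
The program $\Pi_2$ has the same first rule, but requires the whole chain to come from a single plan.
\begin{align*}
\m{Last}(X,T)\wedge\m{Def}(X)&\to\m{Down}(X,T)\\
\m{Backup}(X,Y,T)\wedge\m{Down}(Y,T)\wedge\m{Def}(X)&\to\m{Down}(X,T)\\
\m{Down}(X,T)&\to\m{Out}(X)
\end{align*}
The queries $Q_i=\tuple{\m{Out}(X),\Pi_i}$ will fall on opposite sides of the dichotomy.\eoe
\end{example}

\section{Hypothetical answers as states}
\label{sec:states}

From now on we fix an offset-free query $Q=\tuple{P,\Pi}$.

\begin{definition}
A \emph{history over} a finite set $X$ of objects is a dataset $A$.
The objects in $X$ are \emph{live}, whether or not they occur in $A$.
All other elements of $A$, including its time points, are \emph{private}.
\end{definition}

Private elements behave like existentially quantified variables: we rename them apart whenever a history is combined with anything else.
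\emph{Retiring} an object means removing it from $X$.
For $Y\subseteq X$, we write $A\res Y$ for the result of retiring $X\setminus Y$.
We may view $A\res Y$ as a history over $X$ again, with private copies in place of the objects in $X\setminus Y$.

\begin{definition}
A \emph{test} over $X$ is a pair $\tuple{\theta,H}$, where $\theta$ grounds $P$ and $H$ is a dataset of \emph{hypotheses}.
Its elements outside $X$ are \emph{fresh}; they stand for future objects and time points.
A history $A$ \emph{passes} the test if $\Pi\cup A\cup H\models P\theta$, and the test is then a \emph{hypothetical answer} over $A$.

We write $A\preceq B$ if $B$ passes every test that $A$ passes, and $A\equiv B$ if $A\preceq B\preceq A$.
\end{definition}

We identify tests that differ only in the names of their fresh elements.
The definition in~\cite{cgn} also asks for $H$ to be minimal.
Dropping this loses no information, since supersets of sufficient hypotheses are sufficient.

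We say that a history \emph{maps into} a dataset if it has a homomorphism to it that fixes the live objects.

\begin{lemma}
\label{lem:mono}
If a history $A$ maps into a history $B$ over the same set, then $A\preceq B$.
Moreover, $\preceq$ is preserved by taking the union with another history, by renaming live objects injectively, by adding new live objects, and by retiring objects.
\end{lemma}
\begin{proof}
For the first claim, extend the homomorphism by the identity on the elements of the test.
For the second, every test for the result of an operation translates into a test for its argument.
Indeed, $A\cup C$ passes $\tuple{\theta,H}$ iff $A$ passes $\tuple{\theta,H\cup C}$; renamings can be undone; new live objects can be treated as fresh; and a test for $A\res Y$ is a test for $A$ that mentions no object of $X\setminus Y$.
\end{proof}

We use this lemma throughout, often without mention.

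\begin{definition}
$M(n)$ is the binary logarithm of the number of $\equiv$-classes of histories over a fixed set of $n$ objects.
It is $\infty$ if there are infinitely many classes.
\end{definition}

Adding unused live objects shows that $M$ is nondecreasing.

\begin{proposition}
\label{prop:mem}
Every reasoner for $Q$ uses memory at least $M(n)$, and some reasoner uses memory $M(n)$.
\end{proposition}
\begin{proof}
Offset-free programs are invariant under renaming of time points.
So every history can be delivered by a stream, which then retires the objects outside $X$.
Every test $\tuple{\theta,H}$ can be delivered next, with the slice for the timestamp of $\theta$ coming last, and the output reveals whether it is passed.
Hence inequivalent histories must lead to different states.

Conversely, the output for a slice $D|_\tau$ depends only on which tests $\tuple{\theta,D|_\tau}$ the history passes.
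By Lemma~\ref{lem:mono}, the class of the next history depends only on the current class and the input.
\end{proof}

\begin{definition}
$Q$ is \emph{$\ell$-determined} if any two histories over the same set that have the same hypothetical answers with at most $\ell$ hypotheses are equivalent.
\end{definition}

\begin{proposition}
\label{prop:easy}
If $Q$ is $\ell$-determined for some $\ell$, then $M$ is bounded by a polynomial.
\end{proposition}
\begin{proof}
There are only polynomially many tests with at most $\ell$ hypotheses over $n$ live objects.
\end{proof}

A nonrecursive query is $\ell$-determined for some $\ell$, because its derivations have bounded size.
But small hypothetical answers can determine the large ones without making them redundant.

\begin{example}
For $Q_1$, minimal sets of hypotheses can be arbitrarily large, since a chain may contain many turbines not yet known to be defective.
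Still, $O(n^2)$ bits suffice.
Call a \m{Backup} path \emph{dead} if its inner turbines are retired and defective.
We record which pairs of live turbines are joined by a dead path.
For each live turbine, we also record whether it has a dead path to a retired and defective last resort, and whether \m{High}, \m{Mute} and \m{Last} have been reported for it.
Theorem~\ref{thm:main} will therefore show that $Q_1$ is $\ell$-determined for some $\ell$.\eoe
\end{example}

\section{Decomposing histories}
\label{sec:cubes}

In this section we show that either every history is equivalent to the union of its restrictions to boundedly many live objects, or the memory is very large.
The tool is a construction that surrounds a history with altered copies of itself, and then leaves out the original.

\subsection{Punctured cubes}

\begin{definition}
Let $A$ be a history over $X$, let $J$ be a nonempty finite set of \emph{directions}, and let $K\colon X\to2^J$.
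For $x\in X$ and $\omega\in\{0,1\}^{K(x)}$, take a \emph{version} $x^\omega$ of $x$, where $x^0=x$ and all other versions are new objects.
For $v\in\{0,1\}^J$, abbreviate $x^{v|_{K(x)}}$ to $x^v$.
Let $A_v$ be a copy of $A$, with its own private elements, in which every $x\in X$ is replaced by $x^v$.
The \emph{punctured cube} is the following history over $X$:
\[\Box_KA=\bigcup_{v\neq0}A_v\,.\]
We say that $A$ \emph{fills $b$-cubes} if $A\equiv\Box_KA$ whenever $|J|=b$ and $|K(x)|\leq1$ for all $x$.
\end{definition}

Collapsing the copies shows that $\Box_KA\preceq A$ always holds.
If the converse fails, then a test can detect the presence of one copy among many.

\begin{lemma}
\label{lem:lower}
If some history with at most $m$ live objects does not fill $b$-cubes, then $M(sm)\geq s^b$ for all $s\geq1$.
\end{lemma}
\begin{proof}
Let $J=\{1,\ldots,b\}$, and let $\tuple{\theta,H}$ be passed by $A$ and not by $\Box_KA$.
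Replace each $x$ with $K(x)\neq\emptyset$ by $s$ live objects $x_1,\ldots,x_s$.
For $e\in\{1,\ldots,s\}^b$, let $\sigma_e$ send $x$ to $x_{e_i}$ if $K(x)=\{i\}$, and to $x$ if $K(x)=\emptyset$.
For every set $E$ of such tuples, $A_E=\bigcup_{e\in E}\sigma_e(A)$ is a history with at most $sm$ live objects.

Apply $\sigma_e$ to the test.
If $e\in E$, then $A_E$ passes the resulting test.
Suppose that $e\notin E$.
For $K(x)=\{i\}$, send $x_{e_i}$ to $x$ and every other $x_j$ to $x^1$.
This sends each summand $\sigma_{e'}(A)$ onto a copy $A_v$, where $v_i=1$ iff $e'_i\neq e_i$, and $v\neq0$.
It also sends the test back to $\tuple{\theta,H}$, so $A_E$ fails it.
Thus the $2^{s^b}$ histories $A_E$ are pairwise inequivalent.
\end{proof}

\begin{example}
For $Q_2$, let $A$ be one plan consisting of a chain $x_1,\ldots,x_b$, and let $K(x_i)=\{i\}$.
Let $H$ make all the $x_i$ defective.
Then $A\cup H$ yields $\m{Out}(x_1)$.
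But $\Box_KA\cup H$ does not, since each of its plans contains a turbine that is not defective.
Hence $M(2b)\geq2^b$ for every $b$.

For $Q_1$, the same history with $b=2$ does not fill $2$-cubes, so $M(n)=\Theta(n^2)$.\eoe
\end{example}

\subsection{Objects that depend on several directions}

Lemma~\ref{lem:lower} needs every object to depend on at most one direction.
We now show that filling such cubes forces much richer cubes to be filled too.
The \emph{weight} of $K$ is $\sum_{x\in X}2^{|K(x)|}$, the total number of versions.

\begin{lemma}
\label{lem:amp}
Suppose that every history with at most $W$ live objects fills $b$-cubes.
Let $k\geq1$ and $|J|=b^k$.
If $K$ has weight at most $W$ and $|K(x)|\leq k$ for all $x$, then $A\equiv\Box_KA$.
\end{lemma}
\begin{proof}
We use induction on $k$.
The case $k=1$ is the hypothesis.
For $k\geq2$, split $J$ into parts $J_1,\ldots,J_b$ of size $b^{k-1}$.
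We replace these parts, one at a time, by new single directions $*_1,\ldots,*_b$.
Let $K_0=K$, and define $K_i$, with directions $\{*_1,\ldots,*_i\}\cup J_{i+1}\cup\cdots\cup J_b$, by
\[K_i(x)=\begin{cases}\{*_i\}&\text{if }\emptyset\neq K_{i-1}(x)\subseteq J_i,\\ K_{i-1}(x)\setminus J_i&\text{otherwise.}\end{cases}\]
Then $|K_i(x)|\leq|K_{i-1}(x)|$, and $K_i(x)$ is either a singleton $\{*_j\}$ or a subset of $J_{i+1}\cup\cdots\cup J_b$.
In particular $A\equiv\Box_{K_b}A$ by hypothesis.
It remains to prove that $\Box_{K_i}A\preceq\Box_{K_{i-1}}A$ for each $i$.

Let $Z=\{x\mid K_i(x)=\{*_i\}\}$, and let $I$ be the set of directions of $K_i$ other than $*_i$.
Write $\Box_{K_i}A=G\cup C$, where $G$ consists of the copies with value $1$ in direction $*_i$, and $C$ of the remaining copies.
The copies in $G$ are indexed by all $v\in\{0,1\}^I$, and those in $C$ by the nonzero $v\in\{0,1\}^I$.
For $x\in Z$, the version $x^1$ is used only by $G$, and $x$ itself only by $C$.

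Regard $G$ as a history over $X'=\{x^\omega\mid x\notin Z,\ \omega\in\{0,1\}^{K_i(x)}\}$, so that the versions $x^1$ with $x\in Z$ are private.
Define $K'\colon X'\to2^{J_i}$ by $K'(x^\omega)=K_{i-1}(x)\cap J_i$.
For $x\notin Z$, the set $K_{i-1}(x)$ is empty or has an element outside $J_i$, so $|K'(x^\omega)|\leq k-1$.
The weight of $K'$ is $\sum_{x\notin Z}2^{|K_{i-1}(x)|}\leq W$.
The induction hypothesis gives $G\equiv\Box_{K'}G$.
By Lemma~\ref{lem:mono}, as histories over $X$,
\[\Box_{K_i}A\equiv\Box_{K'}G\cup C\,.\]

We finish by mapping the right-hand side into $\Box_{K_{i-1}}A$, whose directions are $I\cup J_i$.
For nonzero $w\in\{0,1\}^{J_i}$, send the copy of $A$ with index $v$ inside $G_w$ to $A_{(v,w)}$.
Send the copy with index $v\neq0$ inside $C$ to $A_{(v,0)}$.
These maps agree on shared objects.
For $x\notin Z$, they send $(x^\omega)^{\omega'}$ to $x^{(\omega,\omega')}$.
For $x\in Z$, they fix $x$, and they send the private version of $x$ in $G_w$ to $x^{w|_{K_{i-1}(x)}}$, which does not depend on $v$ because $K_{i-1}(x)\subseteq J_i$.
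\end{proof}

\subsection{What a derivation can see}

So far we have used only preservation under homomorphisms.
The next lemma uses the fact that a rule mentions few elements at a time.
Let $r\geq1$ bound the number of variables in a rule of $\Pi$, and put
\[k=r+1\,,\qquad\varepsilon=\frac1{k^2+1}\,.\]
For a history $A$ over $X$, define
\[\partial A=\bigcup_{x\in X}A\res(X\setminus\{x\})\,.\]
We write $\tilde x$ for the private copy of $x$ in the summand for $x$.

\begin{lemma}
\label{lem:pebble}
Suppose that $|J|\geq k$, and that the image of $K$ is the set of all $k$-element subsets of $J$.
Then $\Box_KA\preceq\partial A$.
\end{lemma}
\begin{proof}
A \emph{cell} is a version $x^\omega$ with $\omega\neq0$.
It \emph{covers} the indices $v\in\{0,1\}^J$ with $v|_{K(x)}=\omega$.
A \emph{packing} is a set of cells no two of which cover a common index.

\emph{A packing $\mu$ with fewer than $k$ cells can be extended by at most one cell so as to cover any given $v\neq0$.}
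Indeed, suppose that $v$ is not covered.
Choose a direction in which $v$ is $1$.
For each $x^\omega\in\mu$, choose a direction in $K(x)$ in which $v$ differs from $\omega$.
These are at most $k$ directions, so they all belong to $K(y)$ for some $y$.
Then $y^v$ is a cell that covers $v$, and it covers no index covered by a cell of $\mu$.

Fix a test $\tuple{\theta,H}$.
For each packing $\mu$ we define a partial map $\pi_\mu$ from $\Box_KA\cup H$ to $\partial A\cup H$.
It is the identity on $X$ and on the elements of the test.
If $v$ is covered by $x^\omega\in\mu$, then it maps $A_v$ isomorphically onto the summand of $\partial A$ for $x$.
That is, it sends $x^v$ to $\tilde x$, each other $y^v$ to $y$, and private elements to the corresponding private elements.

This is well defined.
If $v$ is covered and $y^v\in\mu$, then $y^v$ is the unique cell of $\mu$ covering $v$.
So a version of $y$ is sent to $\tilde y$ if it belongs to $\mu$, and to $y$ otherwise, in whichever covered copy we consider it.
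Also, $\mu\subseteq\mu'$ implies that $\pi_{\mu'}$ extends $\pi_\mu$.

We claim that, if $\alpha$ occurs in a derivation of $P\theta$ from $\Box_KA\cup H$ and $\pi_\mu$ is defined on the elements of $\alpha$, then $\Pi\cup\partial A\cup H\models\pi_\mu(\alpha)$.
We argue by induction on the derivation of $\alpha$.
The fact $\alpha$ has at most $r$ elements.
We first discard cells from $\mu$, keeping at most one for each element of $\alpha$, so that $\pi_\mu(\alpha)$ is still defined.
\begin{itemize}
\item If $\alpha\in H$, then $\pi_\mu(\alpha)=\alpha$.
\item If $\alpha\in A_v$, then we extend $\mu$ to cover $v$, which is possible as $|\mu|\leq r<k$.
  It follows that $\pi_\mu(\alpha)\in\partial A$.
\item Otherwise $\alpha$ is the head of a rule instance with at most $r$ elements.
  Each of them belongs to $H$ or to some $A_v$.
  Adding at most one cell for each element not in $\alpha$, we obtain a packing $\mu'$ with at most $r$ cells such that $\pi_{\mu'}$ is defined on the whole instance.
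  The images of the body facts are entailed by the induction hypothesis, and hence so is $\pi_{\mu'}(\alpha)=\pi_\mu(\alpha)$.
\end{itemize}
Taking $\alpha=P\theta$ and $\mu=\emptyset$ proves the lemma.
\end{proof}

\begin{theorem}[Decomposition]
\label{thm:dec}
At least one of the following holds.
\begin{enumerate}
\item There is an $m$ such that every history $A$, over any set $X$, satisfies
  \begin{equation}\label{eq:dec}A\equiv\bigcup_{Y\subseteq X,\ |Y|\leq m}A\res Y\,.\end{equation}
\item $M(n)=\Omega(n^b)$ for every $b$, and $M(n)\geq2^{n^\varepsilon}$ for infinitely many $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly $\partial A\preceq A$.
Call $A$ \emph{critical} if $A\not\preceq\partial A$.

Suppose that all critical histories have at most $m$ live objects.
We prove~\eqref{eq:dec} by induction on $|X|$.
If $|X|\leq m$, then $A$ is one of the summands, and the others map into it.
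If $|X|>m$, then $A\equiv\partial A$.
We apply the induction hypothesis to each summand of $\partial A$, and drop repeated copies.

Suppose instead that there are critical histories with arbitrarily many live objects.
Take one, $A$, with $p\geq2^{k^2}$ live objects.
Let $b=\lfloor p^{1/k^2}\rfloor\geq2$ and $|J|=b^k$.
The set $J$ has at least one and at most $b^{k^2}\leq p$ subsets of size $k$, so we can choose $K$ as in Lemma~\ref{lem:pebble}.
Its weight is $2^kp$.
If every history with at most $2^kp$ live objects filled $b$-cubes, then Lemmas~\ref{lem:amp} and~\ref{lem:pebble} would give
\[A\equiv\Box_KA\preceq\partial A\,,\]
contradicting criticality.
Hence Lemma~\ref{lem:lower} applies, and $M(s\,2^kp)\geq s^b$ for all $s$.

Letting $s$ grow gives $M(n)=\Omega(n^b)$, and $b$ can be made arbitrarily large.
Taking $s=2$ and $n=2^{k+1}p$ gives $M(n)\geq2^b$, which is at least $2^{n^\varepsilon}$ when $p$ is large.
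\end{proof}

\section{Incremental computation in near-optimal memory}
\label{sec:alg}

In Sections~\ref{sec:pre}--\ref{sec:online} we assume that~\eqref{eq:dec} holds for some $m$, and that $M(m)$ is finite.
We first obtain a finite table (\S~\ref{sec:pre}).
We then show that few of its instances need to be stored (\S~\ref{sec:forks}), and describe how to update them (\S~\ref{sec:online}).

\subsection{Pre-processing step}
\label{sec:pre}

For each $j\leq m$, choose a \emph{representative} of each of the finitely many classes of histories over $j$ ordered objects.
Choose $\ell$ such that any two representatives over the same objects are separated by a test with at most $\ell$ hypotheses.

Let $A$ be a history over $X$, and let $Y\subseteq X$ with $|Y|\leq m$.
The \emph{profile} of $Y$ is the set of hypothetical answers over $A$ that have at most $\ell$ hypotheses and mention no live object outside $Y$.
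It has bounded size, and it determines the class of $A\res Y$.
The output of pre-processing is the finite table that maps each profile to the representative of this class.
We write $R_Y$ for that representative, instantiated on $Y$.

\begin{proposition}
\label{prop:det}
$Q$ is $\ell$-determined, and $M(n)=O(n^m)$.
\end{proposition}
\begin{proof}
By~\eqref{eq:dec}, $A\equiv\bigcup_YR_Y$.
So the $O(n^m)$ profiles determine the class of $A$.
\end{proof}

By Lemma~\ref{lem:lower}, every history therefore fills $(m+1)$-cubes.
Let $d\geq0$ be least such that every history fills $(d+1)$-cubes.
If $d=0$, then giving every object the single direction shows that $A\equiv A\res\emptyset$.
In that case we can take $m=0$, the memory is bounded, and the state is one profile.
If $d\geq1$, then some history does not fill $d$-cubes, and Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:low}M(n)=\Omega(n^d)\,.\end{equation}

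\subsection{Bounding the number of stored answers}
\label{sec:forks}

Assume that $d\geq1$.
Storing all profiles can be wasteful, since $m$ may exceed $d$.
We show that a growing history can change its class only $O(n^d)$ times.

\begin{definition}
Let $A$ be a history over $\{x_1,\ldots,x_n\}$, and let $I\subseteq\{1,\ldots,n\}$.
Put $A^0=A$.
For $i\notin I$, obtain $A^i$ from $A^{i-1}$ by retiring $x_i$.
For $i\in I$, take a new live object $\bar x_i$ and put $A^i=A^{i-1}\cup A^{i-1}[x_i:=\bar x_i]$, where the two halves have disjoint private elements.
The \emph{fork} $F_I(A)=A^n$ is a history over $\{x_i,\bar x_i\mid i\in I\}$.
\end{definition}

\begin{lemma}
\label{lem:fork}
If $A\subseteq B$ and $A\not\equiv B$, then $F_I(A)\not\equiv F_I(B)$ for some $I$ with $|I|\leq d$.
\end{lemma}
\begin{proof}
Let $\tuple{\theta,H}$ be passed by $B$ and not by $A$.
We choose $I$ one index at a time.
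Along the way we build datasets $S_0\subseteq S_1\subseteq\cdots\subseteq S_n$, starting from $S_0=A\cup H$, such that:
\begin{itemize}
\item[(a)] $\Pi\cup S_i\not\models P\theta$;
\item[(b)] $B^i$ passes $\tuple{\theta,S_i}$, where the elements of this test that are not live in $B^i$ count as fresh;
\item[(c)] $A^i$ maps into $S_i$.
\end{itemize}
These hold for $i=0$.
At step $i$, let $C_i$ be a copy of $B^{i-1}[x_i:=\bar x_i]$ with new private elements.

If $\Pi\cup S_{i-1}\cup C_i\models P\theta$, we put $i\notin I$ and $S_i=S_{i-1}$.
Then (b) holds because $C_i$ is $B^i$ with its private elements renamed, and (a) and (c) are inherited.
Otherwise we put $i\in I$ and $S_i=S_{i-1}\cup C_i$.
Then (a) holds by the choice of case, and (b) is inherited.
For (c), the first half of $A^i$ maps into $S_{i-1}$, and the second half maps into $C_i$ because $A\subseteq B$.

Let $S=S_n$.
By (b), $F_I(B)$ passes $\tuple{\theta,S}$.
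By (a) and (c), $F_I(A)$ does not.
It remains to show that $|I|\leq d$.

For $j\in I$, let $\sigma_j$ be the substitution $[x_j:=\bar x_j]$, which fixes all other live objects.
We first show:
\begin{itemize}
\item[(d)] for $j\in I$ and $i\geq j$, the substitution $\sigma_j$ extends both to an endomorphism of $B^i$ and to a homomorphism from $B^i$ to $S_i$.
\end{itemize}
For $i=j$, fold the first half of $B^j$ onto the second half, and then map the second half onto $C_j$.
Retiring an object preserves (d).
At a later index $i\in I$, the new endomorphism acts as the old one on each half.
The new homomorphism acts as the old one on the first half.
On the second half, it is the old endomorphism followed by the isomorphism onto $C_i$.
The two parts agree on the shared live objects, which proves (d).

Now suppose that $i_1<\cdots<i_{d+1}$ are the first $d+1$ elements of $I$.
Let $G=B^{i_d-1}$.
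Its live objects are $x_{i_j}$ and $\bar x_{i_j}$ for $j<d$, the object $x_{i_d}$, and the set $Y=\{x_i\mid i>i_d\}$.
Call a substitution on these objects \emph{realized} if it extends to a homomorphism from $G$ to $S$.
\begin{itemize}
\item $\sigma_{i_d}$ is realized, by $C_{i_d}$.
\item No index between $i_d$ and $i_{d+1}$ is in $I$, so $C_{i_{d+1}}$ consists of the two halves of $B^{i_d}$, with objects of $Y$ renamed in the same way in both.
  Hence there is a substitution $g$, moving only objects of $Y$, such that both $g$ and $g\cup\sigma_{i_d}$ are realized.
\item By (d), each $\sigma_{i_j}$ with $j<d$ is realized.
  By first applying the endomorphisms in (d), we can also add any of these bindings to any of the substitutions listed so far.
\end{itemize}
Thus every nonempty combination of $\sigma_{i_1},\ldots,\sigma_{i_d},g$ is realized.

Put $K(x_{i_j})=\{j\}$ for $j\leq d$, $K(y)=\{d+1\}$ for $y\in Y$, and $K(\bar x_{i_j})=\emptyset$ for $j<d$.
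Sending $x_{i_j}^1$ to $\bar x_{i_j}$ and $y^1$ to $g(y)$, we see that $\Box_KG$ maps into $S$.
By (a), $\Box_KG$ fails $\tuple{\theta,S}$.
By (b), $G$ passes it.
This is impossible, since $G$ fills $(d+1)$-cubes.
\end{proof}

\begin{corollary}
\label{cor:chain}
If $A_0\subseteq A_1\subseteq\cdots\subseteq A_t$ are pairwise inequivalent histories over $n$ objects, then $t=O(n^d)$.
\end{corollary}
\begin{proof}
For each $I$, the sequence $F_I(A_0),F_I(A_1),\ldots$ is increasing for $\preceq$.
If $|I|\leq d$, it therefore changes class at most $2^{M(2d)}$ times, and this is finite by Proposition~\ref{prop:det}.
There are $O(n^d)$ such sets $I$, and by Lemma~\ref{lem:fork} each step changes the class for at least one of them.
\end{proof}

\subsection{The online step}
\label{sec:online}

The state is a list $L$ of sets of at most $m$ live objects, each with its profile.
It starts empty, and we maintain the invariant that the history is equivalent to $U(L)=\bigcup_{Y\in L}R_Y$.
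At time $\tau$, the reasoner proceeds as follows.
\begin{enumerate}
\item Form $S=U(L)\cup D|_\tau$.
  Evaluate $\Pi$ on $S$, and output the answers about live objects and the current time.
\item Carry out the retirements.
  Compute the profile in $S$ of every set $Y$ of at most $m$ live objects, by evaluating $\Pi$ on $S\cup H$ for each relevant test.
\item Reset $L$ to the empty list, and go through these sets $Y$ in any order.
  Append $Y$ and its profile if adding $R_Y$ to $U(L)$ creates a new hypothetical answer with at most $\ell$ hypotheses.
\end{enumerate}

\begin{proposition}
\label{prop:alg}
This reasoner is correct.
Each step takes time polynomial in the size of the slice and the number of live objects.
If $d\geq1$, its state consists of $O(n^d)$ hypothetical answers, grouped into profiles, and occupies $O(n^d\log n)$ bits.
\end{proposition}
\begin{proof}
By the invariant and Lemma~\ref{lem:mono}, the output is correct and $S$ is equivalent to the new history.
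Since $Q$ is $\ell$-determined, step~3 skips $Y$ exactly when adding $R_Y$ does not change the class of $U(L)$.
Adding it later would not change the class either.
So the final $U(L)$ is equivalent to the union of all the $R_Y$, which is equivalent to $S$ by~\eqref{eq:dec}.

Each step evaluates the fixed program $\Pi$ on polynomially many datasets of polynomial size.
The successive values of $U(L)$ in step~3 form a chain as in Corollary~\ref{cor:chain}, so $L$ has $O(n^d)$ entries.
Each entry takes $O(\log n)$ bits.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}[Dichotomy]
\label{thm:main}
Let $Q$ be a query without negation, constants or offsets, with at most $r\geq 1$ variables per rule, and let $\varepsilon=1/((r+1)^2+1)$.
Exactly one of the following holds.
\begin{enumerate}
\item $Q$ is $\ell$-determined for some $\ell$.
  Either $M$ is bounded, or there is an integer $d\geq1$ with $M(n)=\Omega(n^d)$ and $M(n)=O(n^d\log n)$.
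  The respective upper bound is met by a reasoner that takes polynomial time per step and stores only hypothetical answers with at most $\ell$ hypotheses.
\item $Q$ is not $\ell$-determined for any $\ell$.
  Moreover, $M(n)=\Omega(n^b)$ for every $b$, and $M(n)\geq2^{n^\varepsilon}$ for infinitely many $n$, where $M(n)=\infty$ is allowed.
\end{enumerate}
\end{theorem}
\begin{proof}
If~\eqref{eq:dec} holds for some $m$ with $M(m)$ finite, then case~1 follows from Proposition~\ref{prop:det}, the bound~\eqref{eq:low} and Proposition~\ref{prop:alg}.
If it holds for some $m$ with $M(m)$ infinite, then $M(n)=\infty$ for all $n\geq m$.
If it holds for no $m$, then Theorem~\ref{thm:dec} gives the bounds in case~2.
In the last two situations $Q$ is not $\ell$-determined, by Proposition~\ref{prop:easy}.
\end{proof}

Both ends of the range in case~1 occur for every $d\geq1$.

\begin{example}
\label{ex:tight}
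The rule $\m R(X_1,\ldots,X_d,T)\to\m P(X_1,\ldots,X_d)$ needs one bit for each tuple of live objects, so $M(n)=\Theta(n^d)$.

Now let $\vec Z$ be a tuple of $d-1$ variables, and query \m C in the following program.
\begin{gather*}
\m{Link}(\vec Z,X,Y,T)\to\m C(\vec Z,X,Y)\qquad\m C(\vec Z,X,Y)\to\m C(\vec Z,Y,X)\\
\m C(\vec Z,X,Y)\wedge\m C(\vec Z,Y,V)\to\m C(\vec Z,X,V)
\end{gather*}
It suffices to store a partial equivalence relation on the live objects for each live value of $\vec Z$.
The stream can choose an independent perfect matching for each such value, and the output reveals them all.
Hence $M(n)=\Theta(n^d\log n)$.\eoe
\end{example}

The table in \S~\ref{sec:pre} is finite, but our proof does not compute it from $Q$.
Nor can one decide whether it exists.

\begin{proposition}
It is undecidable which case of Theorem~\ref{thm:main} holds for a given query.
\end{proposition}
\begin{proof}
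Take a context-free grammar for a language $\mathcal L$ of nonempty words.
Read its letters as binary EDB predicates, ignoring timestamps, and its productions as rules.
The resulting query asks for the pairs of objects joined by a path with label in $\mathcal L$.

Suppose that $\mathcal L$ is regular, and fix an automaton for it.
It suffices to store, for each pair of live objects and each pair of states, whether some path between those objects leads from the first state to the second.
So $M(n)=O(n^2)$.

Suppose that $\mathcal L$ is not regular.
Consider the histories over $\{x,y\}$ that consist of one path from $x$ to $y$.
Two of them whose labels have different left quotients are separated by a test that continues the path from $y$.
So $M(2)=\infty$.
Finally, regularity of context-free languages is undecidable~\cite{bps}.
\end{proof}

\section{Adding time arithmetic}
\label{sec:time}

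We now allow offsets, and let derived facts have arbitrary integer timestamps.
Consider a rule whose head has time term $T+i$, and a body atom with time term $T+j$ for the same variable $T$.
For each such pair, draw an edge of weight $j-i$ from the head predicate to the body predicate.

\begin{definition}
A query is \emph{time-local} if every cycle of this graph has total weight $0$.
\end{definition}

All nonrecursive queries are time-local, including those with several time variables per rule, which the online algorithm of~\cite{cgn} leaves for future work.
Answers reported with a fixed delay $\delta$ are covered by adding a rule $P(\vec X,T-\delta)\to P'(\vec X,T)$.

In a derivation tree, link two nodes if they instantiate atoms with the same time variable in one rule application.
Call the connected components \emph{blocks}.
Since head variables occur in the body, every block contains a leaf, which is an EDB fact.
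A block consists of the root or a group of siblings, together with descending paths that follow the graph above.
For a time-local query these paths have bounded weight.
So there is a constant $\rho$ such that timestamps in the same block differ by at most $\rho$.

We define an offset-free query $Q'$ that works on windows.
For each temporal predicate $S$ it has predicates $S_j$, where $-\rho\leq j\leq0$ if $S$ is EDB and $-2\rho\leq j\leq\rho$ if $S$ is IDB.
For each rule, choose an integer $j_T$ for each of its time variables $T$, and replace every atom $S(\vec X,T+i)$ by $S_{j_T+i}(\vec X,T)$.
The program of $Q'$ consists of all such rules that use only available predicates.
Its query atom is $P_0$ if $P$ is temporal, and $P$ otherwise.

\begin{theorem}[Dichotomy with offsets]
\label{thm:offsets}
Let $Q$ be a time-local query without negation or constants, and let $\varepsilon$ be as in Theorem~\ref{thm:main}.
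Let $n$ count the objects that are live or were retired in the last $\rho$ steps.
Exactly one of the following holds.
\begin{enumerate}
\item $Q$ has a reasoner with polynomial memory and polynomial time per step.
  It stores the last $\rho$ steps of the stream, and hypothetical answers to $Q'$ with boundedly many hypotheses.
\item Every reasoner for $Q$ uses superpolynomial memory, and at least $2^{n^\varepsilon}$ bits for infinitely many $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The rules of $Q'$ have the same variables as those of $Q$.
We apply Theorem~\ref{thm:main} to $Q'$, and show that reasoners for each query yield reasoners for the other.

Given a stream $D$ for $Q$, let $D'$ contain $S_j(\vec a,t)$ whenever $S(\vec a,t+j)\in D$ and $-\rho\leq j\leq0$.
Let $D'$ retire each object $\rho$ steps later than $D$ does.
At every time $\tau$, the query $Q$ over $D_\tau$ and the query $Q'$ over $D'_\tau$ have the same current answers.
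In one direction, replacing $S_j(\vec a,t)$ by $S(\vec a,t+j)$ turns derivations for $Q'$ into derivations for $Q$.
In the other, give each block an anchor $t$: this is $\tau$ for a block containing the root, and the latest timestamp of a leaf for any other block.
The leaves of the block lie in $[t-\rho,t]$ and all its nodes in $[t-\rho,t+\rho]$, so we can replace each $S(\vec a,t+j)$ by $S_j(\vec a,t)$.
The stream $D'$ can be generated from the last $\rho$ steps of $D$, which take polynomially many bits.
Hence case~1 for $Q'$ gives case~1 here.

Conversely, let $E$ be a stream for $Q'$, and put $c_t=(2\rho+2)t+\rho$.
Deliver each fact $S_j(\vec a,t)$ of $E$ as $S(\vec a,c_t+j)$.
Make the announcements of step $t$ at time $c_t-\rho$, and its retirements at time $c_t$.
The answers to $Q$ at time $c_t$ are then those to $Q'$ at time $t$.
Indeed, derivations for $Q'$ translate by the same replacement.
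In a derivation for $Q$, the leaves of a block all come from a single slice $u$ of $E$, because facts from different slices are more than $\rho$ apart.
The nodes of that block lie in $[c_u-2\rho,c_u+\rho]$, so it translates back with anchor $c_u$; for a block containing the root, $u=t$.

After the $\rho+1$ empty slices that follow $c_t$, the objects counted by $n$ are exactly those that are live in $E$.
So any reasoner for $Q$ gives one for $Q'$ with no more memory, and case~2 for $Q'$ gives case~2 here.
\end{proof}

Time-locality cannot simply be dropped.

\begin{example}
\label{ex:limit}
Query the rigid atom \m{Alarm} in the following program.
\begin{align*}
\m{Req}(X,T)&\to\m{Seen}(X,T+1)&\m{Start}(T)&\to\m{Ok}(T)\\
\m{Seen}(X,T)&\to\m{Seen}(X,T+1)&\m{Ok}(T)\wedge\m{Req}(X,T+1)\wedge\m{Ack}(X,U)&\to\m{Ok}(T+1)\\
\m{Seen}(X,T)\wedge\m{Req}(X,T)&\to\m{Alarm}&\m{Ok}(T)\wedge\m{Stop}(T)&\to\m{Alarm}
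\end{align*}
Until the alarm is raised, each object makes at most one request.
So at most $n$ past time points have a request by a live object and no acknowledged request.
At every other past time point, it is settled whether \m{Ok} propagates, and a stretch of such points can be summarized in a constant number of bits.
Hence $O(n\log n)$ bits suffice.

Now fix $\ell\geq1$.
Deliver $\m{Start}(0)$, requests by $2\ell+2$ objects in pairs at times $1,\ldots,\ell+1$, and $\m{Stop}(\ell+1)$, followed by a long silence.
With at most $\ell$ hypotheses one cannot acknowledge a request in every pair.
So all pairings give the same hypothetical answers of that size, and the same window.
Yet if $\{a,b\}$ is a pair in one pairing and not in another, then acknowledging all objects except $a$ and $b$ raises the alarm only in the latter.\eoe
\end{example}

\section{Related work and discussion}
\label{sec:rw}

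\paragraph{Hypothetical answers}
The notion, and the division of work into an offline and an online stage, come from~\cite{cgn}.
That work also tracks the evidence for each answer and supports negation, neither of which we do.
Its offline stage lists the patterns of all minimal sets of hypotheses.
Being $\ell$-determined is a weaker requirement than finiteness of that list, as $Q_1$ shows.
For offset-free queries, Theorem~\ref{thm:main} says that it is exactly the requirement for polynomial memory.

\paragraph{Forgetting in rule-based stream reasoning}
Ronca et al.~\cite{ronca,delay} study when input facts can be discarded and when a delay or a window is valid.
Forward-propagating and sequential fragments~\cite{window,walega,zaniolo} give sufficient conditions for window-based algorithms.
These fragments allow recursion through time, so they are incomparable with ours.
Our results differ in comparing one method against all reasoners, query by query.

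\paragraph{Memory bounds for database queries}
Summaries whose size is independent of the length of the history go back to Chomicki's bounded history encodings~\cite{chomicki}.
Arasu et al.~\cite{arasu} characterize the conjunctive queries with comparisons that can be answered in bounded memory.
Li et al.~\cite{li} determine when punctuations allow the state of a join to be purged.
In a different model of hypothetical reasoning, Assadi et al.~\cite{assadi} obtain compact sketches for positive relational algebra, and show that recursion can force exponential ones.
None of these works classifies individual recursive queries.

\paragraph{Few subpowers}
The closest mathematical precedent is due to Berman et al.~\cite{bimmvw}.
For a finite structure, the logarithm of the number of $n$-ary relations definable by conjunctive queries with equality is polynomially bounded or exponential.
The first case holds exactly when the structure has a cube polymorphism.
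Under congruence distributivity this yields a near-unanimity polymorphism~\cite{mm}, so that relations are determined by their small projections~\cite{bp}.

We borrow from this theory.
Lemma~\ref{lem:lower} is its counting argument, and critical histories are modelled on critical relations~\cite{ks}.
Forks generalize the compact representations of~\cite{bd,bimmvw}.
The proof of Lemma~\ref{lem:pebble} is a strategy in the existential pebble game of Kolaitis and Vardi~\cite{kv}.
Finiteness of $M$ is analogous to the condition that characterizes constraint satisfaction problems with $\omega$-categorical templates~\cite{bhm}.

The algebraic results do not give ours, for two reasons.
A Datalog query need not correspond to any template, finite or infinite~\cite{bkr}.
Also, the algebraic proofs identify variables freely, whereas a stream cannot make two live objects equal.
Lemmas~\ref{lem:amp}--\ref{lem:pebble} and~\ref{lem:fork} avoid both difficulties by using only copies of the given histories.
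To our knowledge, they are new, as is the resulting classification for arbitrary Datalog programs.
For finite templates the known exponential bound is stronger than ours: it is $2^{\Omega(n)}$ for all large $n$.

\paragraph{The role of Datalog}
Preservation under homomorphisms is not enough for Theorem~\ref{thm:main}.
Consider unsolvability of a stream of three-variable linear equations over the two-element field, with the variables as objects.
Gaussian elimination answers this query with $O(n^2)$ bits.
However, a history that amounts to one equation in many live variables passes the same small tests as the empty history.
Lemma~\ref{lem:pebble} is the step that excludes this behaviour for Datalog.

\section{Conclusions and future work}

For offset-free queries without negation or constants over punctuated streams, hypothetical answers are a complete method for reasoning in polynomial memory.
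If any reasoner stays within $2^{n^{o(1)}}$ bits, then one that stores small hypothetical answers runs in polynomial time, and its memory is optimal up to a logarithmic factor.
Apart from that factor, the possible polynomial growth rates are the integer powers of $n$.

Three questions remain open.
We have proved the bound $2^{n^\varepsilon}$ only for infinitely many $n$, and it may be possible to improve it to $2^{\Omega(n)}$ for all large $n$.
We do not know whether growth rates strictly between $n^d$ and $n^d\log n$ occur.
Finally, it would be useful to find fragments, such as monadic programs, for which the dichotomy can be decided and the table computed.
For recursion that shifts time, Example~\ref{ex:limit} shows that a complete method must store more than a window and small hypothetical answers.

\begin{thebibliography}{99}
\bibitem{arasu} A.~Arasu, B.~Babcock, S.~Babu, J.~McAlister and J.~Widom. Characterizing memory requirements for queries over continuous data streams. \emph{ACM Trans. Database Syst.} 29, 2004.
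\bibitem{assadi} S.~Assadi, S.~Khanna, Y.~Li and V.~Tannen. Algorithms for provisioning queries and analytics. \emph{ICDT}, 2016.
\bibitem{bp} K.~Baker and A.~Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Math. Z.} 143, 1975.
\bibitem{bps} Y.~Bar-Hillel, M.~Perles and E.~Shamir. On formal properties of simple phrase structure grammars. \emph{Z. Phonetik Sprachwiss. Kommunikationsforsch.} 14, 1961.
\bibitem{bimmvw} J.~Berman, P.~Idziak, P.~Markovi\'c, R.~McKenzie, M.~Valeriote and R.~Willard. Varieties with few subalgebras of powers. \emph{Trans. Amer. Math. Soc.} 362, 2010.
\bibitem{bhm} M.~Bodirsky, M.~Hils and B.~Martin. On the scope of the universal-algebraic approach to constraint satisfaction. \emph{Log. Methods Comput. Sci.} 8, 2012.
\bibitem{bkr} M.~Bodirsky, S.~Kn\"auer and S.~Rudolph. Datalog-expressibility for monadic and guarded second-order logic. \emph{ICALP}, 2021.
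\bibitem{bd} A.~Bulatov and V.~Dalmau. A simple algorithm for Mal'tsev constraints. \emph{SIAM J. Comput.} 36, 2006.
\bibitem{chomicki} J.~Chomicki. Efficient checking of temporal integrity constraints using bounded history encoding. \emph{ACM Trans. Database Syst.} 20, 1995.
\bibitem{ci} J.~Chomicki and T.~Imieli\'nski. Temporal deductive databases and infinite objects. \emph{PODS}, 1988.
\bibitem{cgn} L.~Cruz-Filipe, G.~Gaspar and I.~Nunes. Hypothetical answers to continuous queries over data streams. arXiv, 2019; conference version in \emph{AAAI}, 2020.
\bibitem{ks} K.~Kearnes and \'A.~Szendrei. Clones of algebras with parallelogram terms. \emph{Internat. J. Algebra Comput.} 22, 2012.
\bibitem{kv} P.~Kolaitis and M.~Vardi. On the expressive power of Datalog: tools and a case study. \emph{J. Comput. Syst. Sci.} 51, 1995.
\bibitem{li} H.-G.~Li, S.~Chen, J.~Tatemura, D.~Agrawal, K.~S.~Candan and W.-P.~Hsiung. Safety guarantee of continuous join queries over punctuated data streams. \emph{VLDB}, 2006.
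\bibitem{mm} P.~Markovi\'c and R.~McKenzie. Few subpowers, congruence distributivity and near-unanimity terms. \emph{Algebra Universalis} 58, 2008.
\bibitem{window} A.~Ronca, M.~Kaminski, B.~Cuenca Grau and I.~Horrocks. The window validity problem in rule-based stream reasoning. \emph{KR}, 2018.
\bibitem{delay} A.~Ronca, M.~Kaminski, B.~Cuenca Grau and I.~Horrocks. The delay and window size problems in rule-based stream reasoning. \emph{Artif. Intell.} 306, 2022.
\bibitem{ronca} A.~Ronca, M.~Kaminski, B.~Cuenca Grau, B.~Motik and I.~Horrocks. Stream reasoning in temporal Datalog. \emph{AAAI}, 2018.
\bibitem{tucker} P.~Tucker, D.~Maier, T.~Sheard and L.~Fegaras. Exploiting punctuation semantics in continuous data streams. \emph{IEEE Trans. Knowl. Data Eng.} 15, 2003.
\bibitem{walega} P.~Wa{\l}\c{e}ga, M.~Kaminski and B.~Cuenca Grau. Reasoning over streaming data in metric temporal Datalog. \emph{AAAI}, 2019.
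\bibitem{zaniolo} C.~Zaniolo. Logical foundations of continuous query languages for data streams. \emph{Datalog 2.0}, 2012.
\end{thebibliography}

\end{document}
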